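# ONE FREQUENCY AT A TIME: AN ELEMENTARY PROOF OF FINITE-SAMPLE SCORE RECOVERY FOR TRANSDIFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TransDiff estimates the score that an image-quality metric would have returned had its input not been attacked. The existing proof of its recovery guarantee uses kernel mean embeddings, McDiarmid's inequality, and a union bound over a bank of transformations. We give a self-contained proof that needs none of these. At a fixed Fourier frequency, the observations are complex numbers in the unit disc, and the attack only rotates them. One inequality for the hyperbolic cosine then controls calibration and sampling together. The argument proves the original theorem with all its constants, including for attacks that depend on the calibration data. It also removes the dependence on the size of the bank and merges the two statistical errors into one smaller term.

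## 1 INTRODUCTION

An adversarial perturbation can move the output of a no-reference image-quality metric without visibly changing the image. TransDiff (Anonymous, 2027) responds by scoring several transformations of the attacked image. It returns the original score that best explains these observations, given how each transformation shifts the scores of clean images.

Theorem 1 of that paper bounds the error of this estimate. The probabilistic part of the proof must handle three kinds of dependence. The estimate depends on all the data, the transformations share one calibration sample, and the attacker may see that sample. The original proof uses a separate device for each: a reproducing-kernel Hilbert space (RKHS), a union bound, and an isometry of the RKHS. Concentration comes from McDiarmid's inequality.

Our approach is to fix a frequency and to postpone the tail bound until the last step. The attack then contributes only a factor of modulus one. Transformations and frequencies are averaged by convexity, which requires no independence. Markov's inequality is applied once.

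Our contributions are:

- We prove the recovery theorem at full strength using only calculus and the inequalities of Jensen, Cauchy–Schwarz, and Markov. No concentration theorem is quoted.
- We obtain from the same argument a sharper bound that does not depend on the number of transformations.

## 2 RELATED WORK

**Score recovery** The theorem, its setting, and the only earlier proof we know are due to Anonymous (2027). We keep their comparison of the objective at the true and estimated scores, their factor $w_h$, and their derivative bound for the attack. These short deterministic steps are proved again below. Similar comparisons appear in minimum-distance estimation with maximum mean discrepancy (MMD) (Briol et al., 2019). What we replace is the probabilistic argument.

**Kernel means** The standard deviation bound for an average in a Hilbert space estimates its expected norm and then applies the inequality of McDiarmid (1989); see Tolstikhin et al. (2017, Proposition A.1). The original proof follows this route. Wolfer & Alquier (2022) obtain variance-dependent bounds from a Hilbert-space Bernstein inequality. We start instead from the known Fourier expression for MMD (Sriperumbudur et al., 2010).

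**Exponential moments** Pinelis (1994) studies vector martingales through the hyperbolic cosine of the norm. Juškevičius & Šileikis (2026, Lemma 6) compare a centered planar step with a two-point step through an affine majorant on the disc. Both assume a bound on the *centered* increment, whose modulus can approach 2 for a variable in the unit disc. Our Lemma 1 applies the same majorant before centering and finishes with the two-point estimate of Hoeffding (1963), which preserves the required constant. Averaging an exponential bound over a Gaussian parameter is the classical method of mixtures (see de la Peña et al., 2004). We claim only the combination of these tools into the present proof.

## 3 SETTING

### 3.1 TARGET AND CALIBRATION

Fix a real-valued metric $f$, a clean image $x$, a bank $\Phi$ of $K$ transformations, a probability vector $q$ on $\Phi$, and a bandwidth $h>0$. The target is $y^*=f(x)$. Put

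$$k_h(u,v)=e^{-(u-v)^2/(2h^2)},\qquad \Delta_\phi(X)=f(\phi(X))-f(X).$$

The calibration images $X_1,\dots,X_n$ are iid copies of a random image $X$, drawn independently of the choices above. With $\Delta_{\phi,j}=\Delta_\phi(X_j)$, the population and empirical agreement functions are

$$s_\phi(u)=\mathbb E\,k_h(u,\Delta_\phi(X)),\qquad \widehat s_\phi(u)=\frac1n\sum_{j=1}^n k_h(u,\Delta_{\phi,j}).$$

### 3.2 ATTACK AND RECOVERY

The attacked image $x_{\rm adv}$ may be random and may depend on the calibration sample. The observations are $a_\phi=f(\phi(x_{\rm adv}))$.

*Full-bank inference* uses the weights $w_\phi=q_\phi$. *Sampled inference* uses the empirical frequencies $w_\phi$ of draws $\phi_1,\dots,\phi_m$, which are iid with law $q$ given the calibration sample and $x_{\rm adv}$. In either mode, the output is any $\widehat y$ with

$$\widehat S(\widehat y)\ge\sup_v\widehat S(v)-\rho,\qquad \widehat S(v)=\sum_\phi w_\phi\,\widehat s_\phi(a_\phi-v). \tag{1}$$

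## 4 WHY ONE TAIL BOUND SUFFICES

Four distributions on the real line connect the population signal to the computed objective. Only the last link needs a probabilistic estimate.

### 4.1 POPULATION SIGNAL AND IMAGE MISMATCH

Let $X,X'$, and $\phi\sim q$ be independent, with $X'$ a copy of $X$. Writing $\mathcal L$ for the law of a random variable, set

$$Q_0=\mathcal L\big(\Delta_\phi(X)-\Delta_\phi(X')\big),\qquad Q_x=\mathcal L\big(\Delta_\phi(x)-\Delta_\phi(X')\big).$$

For a finite signed measure $\nu$, write $\nu g=\int g\,d\nu$ and $\|\nu\|^2=\iint k_h\,d\nu\,d\nu$, so that $\|P-Q\|=\mathrm{MMD}_{k_h}(P,Q)$. With $g_d(u)=k_h(u,0)-k_h(u,d)$, the population margin and image mismatch of Anonymous (2027) are

$$H(d)=Q_0\,g_d,\qquad \chi_x=\|Q_x-Q_0\|.$$

### 4.2 JOINT CALIBRATION AND SAMPLING ERROR

Put $u_\phi=a_\phi-y^*$. Holding these numbers and the calibration sample fixed, take a fresh image $X'$ and a uniform index $J\in\{1,\dots,n\}$, and define

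$$Q_{\rm adv}=\sum_\phi q_\phi\,\mathcal L\big(u_\phi-\Delta_\phi(X')\big),\qquad \widehat Q=\sum_\phi w_\phi\,\mathcal L\big(u_\phi-\Delta_{\phi,J}\big).$$

For $\delta\in(0,1)$, let

$$\sigma^2=\frac1n+\frac1m,\qquad \kappa_\delta=\sigma\Big(1+\sqrt{2\log(1/\delta)}\Big).$$

For full-bank inference, read $1/m$ as $0$ throughout.

**Proposition 1** (Joint concentration)**.** *In the setting of Section 3, $\|\widehat Q-Q_{\rm adv}\|\le\kappa_\delta$ with probability at least $1-\delta$.*

This one event covers both sources of randomness and every transformation. The proof is in Appendix A.2.

### 4.3 FROM ONE EVENT TO FINITE-SAMPLE RECOVERY

The size of the attack is

$$\tau=\sum_\phi q_\phi|t_\phi|,\qquad t_\phi=f(\phi(x_{\rm adv}))-f(\phi(x))=u_\phi-\Delta_\phi(x).$$

Let $L$ and $M$ be any uniform bounds on $|s_\phi'|$ and $|s_\phi''|$. Differentiating the kernel shows that $L=e^{-1/2}/h$ and $M=1/h^2$ always qualify. For $\alpha,\beta\in(0,1)$, define

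$$\eta_n=\frac{1+\sqrt{2\log(K/\alpha)}}{\sqrt n},\qquad \varepsilon_m=\frac{1+\sqrt{2\log(1/\beta)}}{\sqrt m},\qquad w_h(d)=\sqrt{2\big(1-e^{-d^2/(2h^2)}\big)}.$$

For full-bank inference, take $\varepsilon_m=0$ and $\beta=0$ instead.

**Theorem 1** (Finite-sample recovery)**.** *In the setting of Section 3, let $B=\chi_x+\eta_n+\varepsilon_m$. With probability at least $1-\alpha-\beta$, the error $\widehat d=\widehat y-y^*$ satisfies*

$$\boxed{H(\widehat d)\le w_h(\widehat d)\,B+\tau\min\{2L,M|\widehat d|\}+\rho.} \tag{2}$$

*On the same event, $|\widehat d|<r$ for every $r>0$ such that*

$$\inf_{|d|\ge r}\big[H(d)-w_h(d)B-\tau\min\{2L,M|d|\}\big]>\rho. \tag{3}$$

*Moreover, for any $\delta\in(0,1)$, both conclusions hold with $B=\chi_x+\kappa_\delta$ and probability at least $1-\delta$.*

The first two assertions are Theorem 1 of Anonymous (2027). The last is the sharper form, and it implies them on taking $\delta=\alpha+\beta$. The proof integrates $g_d$ against $Q_0$, $Q_x$, $Q_{\rm adv}$, and $\widehat Q$ in turn. The three changes of measure cost the mismatch, the attack term, and the statistical error. Appendix A.3 carries this out.

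## 5 COMPARISON WITH THE EXISTING PROOF

Table 1: Ingredients of the two proofs for sampled inference.

| | Anonymous (2027) | This proof |
|---|---|---|
| Objects averaged | Elements of an RKHS | Complex numbers |
| Concentration | Expected-norm bound and McDiarmid's inequality (quoted) | Lemma 1 (proved) and a Gaussian integral |
| Shared calibration sample | Union bound | Convexity |
| Adaptive attack | RKHS isometry | $\lvert e^{i\omega u}\rvert=1$ |
| Failure events | $K+1$ | $1$ |
| Deterministic steps | Cauchy–Schwarz and a derivative bound | The same |

**What is removed.** The standard proof of McDiarmid's inequality consists of Hoeffding's lemma, a Doob martingale with bounds on its conditional ranges, and an exponential Markov bound. Here Lemma 1 takes about as much work as Hoeffding's lemma and applies directly to the sum. The Doob martingale, the separate expected-norm estimate, the RKHS, and both union bounds are no longer needed.

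**What is gained.** For $K=48$, $n=m$, and $\alpha=\beta=0.025$, the statistical term falls from about $8.60/\sqrt n$ to $4.88/\sqrt n$. Neither version is informative at the default budget $m=4$. In that case $\kappa_\delta>1$ for $\delta\le1/2$, while Eq. (8) below gives $H(d)\le w_h(d)$.

## 6 CONCLUSION

The TransDiff guarantee follows from one inequality about averages in the unit disc. Working at a fixed frequency reduces an adaptive attack to a rotation. Combining exponential moments before taking a tail bound removes the union bounds and improves the statistical term.

## AI USE STATEMENT

An AI system developed the argument and wrote this text. The proof has not been formally verified.

## REPRODUCIBILITY STATEMENT

Sections 3–4 state all assumptions. Appendix A contains the whole proof and invokes no result from the works below.

## A PROOFS

Let $\gamma=\mathcal N(0,h^{-2})$ and $\widetilde\nu(\omega)=\int e^{i\omega u}\,\nu(du)$. Since $k_h(u,v)=\int e^{i\omega(u-v)}\,\gamma(d\omega)$, exchanging integrals gives

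$$\|\nu\|^2=\int|\widetilde\nu|^2\,d\gamma,\qquad \nu g_d=\int\widetilde\nu(\omega)\,(1-e^{-i\omega d})\,\gamma(d\omega). \tag{4}$$

### A.1 AVERAGES IN THE UNIT DISC

**Lemma 1.** *Let $\overline Z$ be the average of $N$ iid copies of a complex random variable $Z$ with $|Z|\le1$ and mean $\mu$. For all $z\in\mathbb C$ and $\lambda\in\mathbb R$,*

$$\mathbb E\cosh\big(\lambda|z+\overline Z-\mu|\big)\le e^{\lambda^2/(2N)}\cosh(\lambda|z|).$$

*Proof.* It suffices to show, for all $z\in\mathbb C$ and $b\in\mathbb R$, that

$$\mathbb E\cosh|z+b(Z-\mu)|\le e^{b^2/2}\cosh|z|. \tag{5}$$

Indeed, Eq. (5) with $b=\lambda/N$ integrates out the $N$ independent summands one at a time.

Rotate $z$ and $Z$ together so that $r=z-b\mu$ is real. Then

$$|r+bZ|^2\le r^2+b^2+2rb\operatorname{Re}Z=\tfrac{1+\operatorname{Re}Z}{2}(r+b)^2+\tfrac{1-\operatorname{Re}Z}{2}(r-b)^2.$$

The function $\cosh\sqrt v=\sum_k v^k/(2k)!$ is increasing and convex on $[0,\infty)$. With $c=\operatorname{Re}\mu$ and $p(b)=\cosh b+c\sinh b>0$, we therefore have

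$$\mathbb E\cosh|r+bZ|\le\tfrac{1+c}2\cosh(r+b)+\tfrac{1-c}2\cosh(r-b)=\tfrac12\big(e^{r}p(b)+e^{-r}p(-b)\big).$$

At the origin, $\log p$ has value $0$ and slope $c$. Everywhere, $(\log p)''=1-(p'/p)^2\le1$. Hence $p(\pm b)\le e^{\pm cb+b^2/2}$, and the right side is at most $e^{b^2/2}\cosh(r+cb)$. Since $r+cb=\operatorname{Re}z$, Eq. (5) follows. □

### A.2 PROOF OF JOINT CONCENTRATION

Fix $\omega$, and let $\xi(\omega)$ be the Fourier transform of $\widehat Q-Q_{\rm adv}$. Put

$$\widehat c_\phi=\frac1n\sum_j e^{-i\omega\Delta_{\phi,j}},\qquad c_\phi=\mathbb E\,\widehat c_\phi,\qquad Z_\phi=e^{i\omega u_\phi}\,\widehat c_\phi.$$

Then $|Z_\phi|\le1$ and

$$\xi(\omega)=z+\sum_\phi w_\phi Z_\phi-\sum_\phi q_\phi Z_\phi,\qquad z=\sum_\phi q_\phi\,e^{i\omega u_\phi}(\widehat c_\phi-c_\phi).$$

Whatever the attack, $|z|\le\sum_\phi q_\phi|\widehat c_\phi-c_\phi|$. For every real $\lambda$,

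$$\begin{aligned}
\mathbb E\cosh(\lambda|\xi(\omega)|)
&\le e^{\lambda^2/(2m)}\,\mathbb E\cosh(\lambda|z|)\\
&\le e^{\lambda^2/(2m)}\sum_\phi q_\phi\,\mathbb E\cosh(\lambda|\widehat c_\phi-c_\phi|)\\
&\le e^{\lambda^2\sigma^2/2}.
\end{aligned} \tag{6}$$

The first line is Lemma 1 for $Z_{\phi_1},\dots,Z_{\phi_m}$, given the calibration sample and $x_{\rm adv}$. For the full bank it is an equality, because $\xi(\omega)=z$. The second line uses the bound on $|z|$ and convexity. The third is Lemma 1 for the average $\widehat c_\phi$, started at $0$.

Set $T=1+\sqrt{2\log(1/\delta)}$ and $\theta=1-T^{-2}\in(0,1)$. Averaging Eq. (6) over $\lambda\sim\mathcal N(0,\theta/\sigma^2)$ gives

$$\mathbb E\,e^{\theta|\xi(\omega)|^2/(2\sigma^2)}\le(1-\theta)^{-1/2}=T.$$

Now average over $\omega\sim\gamma$. By Eq. (4) and Jensen's inequality, $\mathbb E\,e^{\theta\|\widehat Q-Q_{\rm adv}\|^2/(2\sigma^2)}\le T$. Both exchanges of integrals are valid because the integrands are nonnegative. Markov's inequality and $T\le e^{T-1}$ yield

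$$\Pr\big\{\|\widehat Q-Q_{\rm adv}\|>\sigma T\big\}\le Te^{-(T^2-1)/2}\le e^{-(T-1)^2/2}=\delta. \tag{7}$$

As $\sigma T=\kappa_\delta$, this proves Proposition 1. □

### A.3 PROOF OF THE RECOVERY THEOREM

Since $\int|1-e^{-i\omega d}|^2\,\gamma(d\omega)=w_h(d)^2$, Cauchy–Schwarz in Eq. (4) gives

$$|\nu g_d|\le w_h(d)\,\|\nu\|\qquad\text{for all }d. \tag{8}$$

Work on the event of Proposition 1, take $d=\widehat d$, and write

$$H(d)=(Q_0-Q_x)g_d+(Q_x-Q_{\rm adv})g_d+(Q_{\rm adv}-\widehat Q)g_d+\widehat Q\,g_d.$$

By Eq. (8), the first and third terms sum to at most $w_h(d)(\chi_x+\kappa_\delta)$. The fourth equals $\widehat S(y^*)-\widehat S(\widehat y)$, which is at most $\rho$ by Eq. (1). The second equals

$$\sum_\phi q_\phi\big[C_\phi(u_\phi-t_\phi)-C_\phi(u_\phi)\big],\qquad C_\phi(u)=s_\phi(u)-s_\phi(u-d).$$

Because $|C_\phi'|\le\min\{2L,M|d|\}$, it is at most $\tau\min\{2L,M|d|\}$. This proves Eq. (2) with $B=\chi_x+\kappa_\delta$.

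For the original constants, we may assume $\alpha+\beta<1$, since otherwise there is nothing to prove. Take $\delta=\alpha+\beta$. The inequalities $\sigma\le n^{-1/2}+m^{-1/2}$, $\delta\ge\alpha/K$, and $\delta\ge\beta$ give $\kappa_\delta\le\eta_n+\varepsilon_m$. So Eq. (2) also holds with $B=\chi_x+\eta_n+\varepsilon_m$.

For either value of $B$, if Eq. (3) holds, then $|\widehat d|\ge r$ would contradict Eq. (2). □
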